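\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Nucleolus of Bounded-Degree Matching Games with Random Weights
Is Local Away from Short Odd Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Locality of the Nucleolus in Matching Games}
\institute{}
\maketitle

\begin{abstract}
We study cooperative matching games on graphs of bounded degree. The edge
weights are independent and obey a regularity condition, which is met by
uniform weights on $[0,1]$ and by exponential weights. We prove that the
nucleolus is local: if the ball of radius $R$ around a player is bipartite,
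then the nucleolus of the game on that ball predicts her payoff with an
expected error that tends to zero with $R$. This holds whatever the rest of
the game is, and whether or not the core is empty. It yields a limit law for
the nucleolus on random regular graphs and on grids. If the ball is a tree,
the same prediction is valid for every leastcore allocation in the kernel.
Locality can fail without random weights, and it can fail for a player on a
triangle.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a trader in a large market who can close one deal, with one of a
handful of partners. Should her fair share depend on deals that are available
a thousand links away? \emph{Matching games}~\cite{SS71} are the standard
model for such a market. The players are the nodes of a graph $G=(V,E)$, and
an edge $e$ is a deal worth $w_e\ge 0$. A coalition $S\subseteq V$ can earn
$\nu(S)$, the largest weight of a matching in $G[S]$. We also write $\nu(G)$
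for $\nu(V)$.

An \emph{allocation} is a vector $x\ge 0$ with $x(V)=\nu(G)$, and the
\emph{excess} of a coalition $S$ is $x(S)-\nu(S)$. The \emph{nucleolus}
$\eta(G)$~\cite{Schmeidler} is the unique allocation for which the excesses of
the non-empty proper coalitions, listed in non-decreasing order, form a
lexicographically largest vector. K\"onemann, Pashkovich and Toth~\cite{KPT}
showed that it can be computed in polynomial time for every weighted matching
game.

Their algorithm solves up to $|V|$ linear programs over the whole network, each
one built on the optimal face of the previous one. Some dependence on the whole
network is unavoidable. On a path with unit weights, the payoff of the middle
player can be changed from $0$ to $1$ by extending the two ends. When the core
is empty, money even moves between different connected components.
Appendix~\ref{app:examples} gives both examples. We show that random weights
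remove these long-range effects for every player whose surroundings contain no
odd cycle.

\begin{definition}\label{def:regular}
Let $K\ge1$ and $p\in[0,1]$. Independent weights $w_e\ge0$ are
\emph{$(K,p)$-regular} if, for each edge $e$, we have $\Pr(w_e=0)\ge p$, and on
$(0,\infty)$ the law of $w_e$ has a density $\psi_e$ such that
\begin{enumerate}[(R1)]
\item $\psi_e$, extended by zero to $\R$, has total variation at most $K$;
\item $\psi_e(q+\theta)\le Ke^{-\theta/K}\psi_e(q)$ for all $q>0$ and
$\theta\ge0$.
\end{enumerate}
\end{definition}

Uniform weights on $[0,1]$ and standard exponential weights are
$(2,0)$-regular. They become $(2,p)$-regular if each deal fails independently
with probability $p$. The definition also covers smoothed instances: add
independent Gaussian noise of fixed variance to arbitrary weights in $[0,1]$,
and take positive parts. Then $K$ and $p>0$ depend only on the variance.
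Weights that are bounded away from zero are not covered.

Let $B_R(v)$ be the subgraph induced by the nodes within distance $R$ of $v$.
Throughout, $\Delta\ge2$ is a bound on the degrees. Our main result is the
following.

\begin{theorem}\label{th:main}
For all $\Delta$, $K$ and $\alpha\in(0,1/2]$ there is an $R_0$ with the
following property. Let $G$ have maximum degree at most $\Delta$ and
$(K,0)$-regular weights. If $R\ge R_0$ and $B_R(v)$ is bipartite, then
\[
\E\,\bigl|\eta_v(G)-\eta_v(B_R(v))\bigr|\le\alpha .
\]
For $(K,p)$-regular weights with $p>0$, one can take $R_0=\alpha^{-C}$, where
$C$ depends only on $\Delta$, $K$ and $p$.
\end{theorem}

The theorem assumes nothing about the core, or about odd cycles elsewhere in
$G$. The proof bounds the error by a function of the weights inside the ball,
so the remaining weights may even be chosen by an adversary who has seen them.
For assignment games, that is, for bipartite $G$, we obtain better rates and a
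certificate of accuracy.

\begin{theorem}\label{th:bipartite}
Let $G$ be bipartite and let $R\ge1$. For all weights, $\eta_v(G)$ lies between
$\eta_v(B_{R-1}(v))$ and $\eta_v(B_R(v))$. If $G$ has maximum degree at most
$\Delta$ and the weights are $(K,p)$-regular, then the expected distance
between these two numbers is at most $CR^{-1/\Delta}$. If moreover $p>0$, it is
at most $Ce^{-cR}$. The constants $C,c>0$ depend only on $\Delta$, $K$ and $p$.
\end{theorem}

Under the hypotheses of Theorem~\ref{th:main}, a player can therefore estimate
her payoff by running the algorithm of~\cite{KPT} on a game whose size does not
depend on $|V|$. In the bipartite case with $p>0$, expected error $\alpha$
requires only $O(\log(1/\alpha))$ rounds of communication and a game with
$\alpha^{-O(1)}$ players. Locality also determines how the nucleolus behaves in
a large market.

\begin{corollary}\label{cor:limit}
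Let $G_n$ be graphs of maximum degree at most $\Delta$, with
$|V(G_n)|\to\infty$, that converge locally (in the sense of~\cite{BS}) to an
almost surely bipartite rooted graph $(G_\infty,o)$. Give all these graphs
i.i.d.\ $(K,0)$-regular weights with a common law. Then
$\eta_\infty:=\lim_{R}\eta_o(B_R(o))$ exists almost surely, and the empirical
distribution of the coordinates of $\eta(G_n)$ converges weakly, in
probability, to the law of $\eta_\infty$.
\end{corollary}

This applies to random regular graphs of fixed degree, and to grids and tori of
fixed dimension, including tori of odd side length.

Our last result compares the nucleolus with pairwise bargaining. For an
allocation $x$, let $\mu(u,u')$ be the smallest excess of a coalition that
contains $u$ but not $u'$. The allocation is in the \emph{kernel} if
$\mu(u,u')<\mu(u',u)$ implies $x_{u'}=0$. The \emph{leastcore} consists of the
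allocations that maximize the smallest excess over all coalitions.

\begin{theorem}\label{th:kernel}
The radius $R_0$ in Theorem~\ref{th:main} can be chosen so that, under the same
hypotheses, if $B_R(v)$ is a tree then
\[
\E\,\sup_x\,\bigl|x_v-\eta_v(B_R(v))\bigr|\le\alpha ,
\]
where $x$ ranges over the intersection of the kernel and the leastcore of $G$.
\end{theorem}

When the core is non-empty, this intersection is the set of payoffs of balanced
outcomes in network bargaining~\cite{KT,BHIM}. So on bounded-degree networks of
large girth with regular weights, every balanced outcome is close to the
nucleolus on average.

The proof has three parts. We first describe the nucleolus on a bipartite ball
by a balance condition that satisfies a maximum principle. This traps a
player's payoff between two locally computable numbers, up to an error caused
by nearby edges of negative excess.

Next we show that the two numbers approach each other. The gradient of a payoff
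with respect to the weights is a unit flow, which starts at the player and is
absorbed at the nodes. We prove that the expected net flow across a sphere is
at most a constant times the expected flow absorbed next to it. This forces
geometric decay on every bipartite graph of bounded degree when $p>0$, and the
case $p=0$ follows by approximation.

Finally we control edges of negative excess, using the blossom structure of the
leastcore found in~\cite{KPT}. Such an edge makes its two ends substitutes for
each other in a suitable subgraph, whereas adjacent nodes of a bipartite graph
are complements. The discrepancy must come from outside the ball, and so it is
small by the second part.

\subsection{Related Work}

Efficient algorithms for the nucleolus were given by Solymosi and
Raghavan~\cite{SR} for assignment games, by Kern and Paulusma~\cite{KP} for unit
weights, by Bir\'o, Kern and Paulusma~\cite{BKP} for games with non-empty core,
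and by K\"onemann, Pashkovich and Toth~\cite{KPT} in general. See~\cite{Survey}
for a survey, and~\cite{AC} for recent work on a multiplicative variant. These
algorithms read the entire instance. We know of no earlier locality theorem or
limit law for the nucleolus of randomly weighted matching games, even on trees.

Kleinberg and Tardos~\cite{KT} studied balanced outcomes in networks, and Bateni
et al.~\cite{BHIM} related them to the core and the prekernel. Natural
bargaining dynamics converge to a balanced outcome when one
exists~\cite{ABCDP,KBBCM}. The steps of these dynamics are local, but this does
not make their limit a local function of the weights, and the limit need not be
the nucleolus.

The closest probabilistic results concern the maximum weight matching itself.
Gamarnik, Nowicki and Swirszcz~\cite{GNS} proved correlation decay on sparse
random graphs with exponential weights. Later work treats unimodular
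trees~\cite{ELMP}, exponential weights on locally tree-like or subcubic
graphs~\cite{LS}, and fluctuations in random graphs with prescribed
degrees~\cite{JLS}. That line of work rests on a scalar recursion for the
marginal value of a node. We know of no such recursion for the nucleolus, and
our decay argument does not use one.

Several of our tools adapt known ideas. The balance condition of
Section~\ref{sec:balanced} is a form of Kohlberg's criterion~\cite{Kohlberg},
and is closely related to max-balancing~\cite{Schneider}. The opposite
monotonicity of the two sides of a market goes back
to~\cite{Shapley,SS71,Rochford}. Our maximum principle resembles those for the
discrete infinity Laplacian (see~\cite{PSSW}). Comparing two kinds of
derivative through a local change of the randomness is in the spirit of
Aizenman and Grimmett~\cite{AG}.

\subsection{Leastcore and Blossoms of Matching Games}\label{subsec:leastcore}

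A \emph{part} is an edge or a single node, viewed as a set of nodes. The
\emph{slack} of a part under an allocation $x$ is $s_e=x(e)-w_e$ for an edge and
$s_u=x_u$ for a node. The excess of a coalition is the least total slack of a
partition of that coalition into parts. Since $x\ge0$, the leastcore is the set
of optimal $x$ in
\begin{align*}
\max\quad&\varepsilon\tag{$P$}\label{eq:P}\\
\text{s.t.}\quad&x(M)\ge w(M)+\varepsilon\qquad\text{for all matchings }M,\\
&x(V)=\nu(G),\quad x\ge0 .
\end{align*}
Here $x(M)$ is the total payoff of the nodes covered by $M$. The optimal value
$\varepsilon_1$ is at most $0$ because of the empty matching. It equals $0$
exactly when the core is non-empty, which is the case for bipartite
$G$~\cite{SS71}. The nucleolus belongs to the leastcore. For a leastcore
allocation $x$, call a matching $M$ \emph{tight} if $x(M)=w(M)+\varepsilon_1$.
Every edge of a tight matching has slack at most $0$, since otherwise removing
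it would violate a constraint.

\begin{lemma}\label{lem:lottery}
Let $x$ be in the leastcore. There are a number $t\in(0,1]$ and a random tight
matching $\bM$ that covers each node $u$ with probability at most $t$, and with
probability exactly $t$ if $x_u>0$. If $\varepsilon_1<0$, then $t<1$.
\end{lemma}

\begin{proof}
If $\varepsilon_1=0$, take $t=1$ and a maximum weight matching. Its edges and
exposed nodes have non-negative slacks that sum to $x(V)-\nu(G)=0$, so all these
slacks vanish.

If $\varepsilon_1<0$, take $\bM$ and $t$ from an optimal dual solution
of~\eqref{eq:P}. The stated properties of $\bM$ are dual feasibility and
complementary slackness. The empty matching is not tight, so $t>0$. Some $x_u$
is positive, so $t\le1$. If $t=1$, then $x(\bM)=\nu(G)\ge w(\bM)$, contrary to
$\varepsilon_1<0$. \done
\end{proof}

The next lemma restates, in dual form, the decomposition
of~\cite[Sections~2.2 and~2.3]{KPT}. As there, the key point is that every node
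is exposed by some tight matching.

\begin{lemma}\label{lem:blossoms}
Suppose $\varepsilon_1<0$, and let $x$ and $t$ be as in
Lemma~\ref{lem:lottery}. There is a laminar family $\cL$ of odd sets of size at
least three, with numbers $z_S>0$ for $S\in\cL$, such that the following hold
with $z(e):=\sum_{S\in\cL:\,e\subseteq S}z_S$.
\begin{enumerate}[(i)]
\item Every edge has $-s_e\le z(e)$, and
$-\varepsilon_1=\sum_{S\in\cL}z_S(|S|-1)/2$.
\item A matching is tight if and only if $-s_e=z(e)$ on its edges and it has
$(|S|-1)/2$ edges inside every $S\in\cL$.
\item For $S\in\cL$, the graph $G[S]$ is connected and not bipartite, and
$(1-t)|S|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The tight matchings are the maximum weight matchings for the weights $-s_e$.
Take an optimal dual solution with laminar support for Edmonds' description of
the matching polytope~\cite{Edmonds,Schrijver}. Since $t<1$, every node is
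exposed by a tight matching, so all node variables vanish. Statements (i) and
(ii) are now duality and complementary slackness.

By (ii), a tight matching that exposes $u\in S$ matches $S\setminus\{u\}$
perfectly. Thus $G[S]$ is factor-critical, hence connected and not bipartite.
Finally, $\bM$ exposes at most one node of $S$, and it exposes each with
probability at least $1-t$. \done
\end{proof}

Section~\ref{sec:balanced} develops the balance condition and
Section~\ref{sec:decay} proves the decay estimate. Section~\ref{sec:local}
treats the blossoms and completes the proofs of the three theorems.

\section{Balanced Vectors}\label{sec:balanced}

\subsection{Definition and Maximum Principle}

To model the world outside a ball, we give each node $u$ of a graph $H$ an
\emph{outside option} $a_u\in\R$, and we allow weights of either sign. The slacks
of $y\in\R^{V(H)}$ are $s_e=y(e)-w_e$ and $s_u=y_u-a_u$. A \emph{direction} is a
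non-zero vector $d\in\{-1,0,1\}^{V(H)}$. We write $d(H)$ for the sum of its
entries. Set
\[
m^+(d):=\min\{s_f: d(f)>0\},\qquad m^-(d):=\min\{s_f: d(f)<0\},
\]
where $f$ ranges over the parts. Note that $m^-(-d)=m^+(d)$.

For $\tau\ge0$, call $y$ \emph{$\tau$-balanced} for $(H,w,a)$ if
\begin{enumerate}
\item[(B0)] every part has slack at least $-\tau$;
\item[(B1)] $m^-(d)\le0$ for every direction with $d(H)<0$;
\item[(B2)] $m^-(d)\le m^+(d)+\tau$ for every direction with $d(H)=0$.
\end{enumerate}
We say \emph{balanced} for $0$-balanced.

\begin{lemma}\label{lem:exists}
Every $(H,w,a)$ has a balanced vector.
\end{lemma}

\begin{proof}
Among the vectors with non-negative slacks, those of smallest sum form a
non-empty compact set. Choose $y$ in this set with lexicographically largest
sorted slack vector. If (B1) fails for $d$, a small step along $d$ lowers the
sum. If (B2) fails, then $m^-(d)>m^+(d)\ge0$. A small step along $d$ then stays
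in the set, and among the parts whose slack changes, those of smallest slack all
increase. This improves the sorted vector. \done
\end{proof}

For bipartite $H$, fix signs $\sigma_u\in\{-1,1\}$ that are opposite at the two
ends of every edge.

\begin{lemma}\label{lem:compare}
Let $H$ be bipartite with $N$ nodes. If $y$ is $\tau$-balanced for $(H,w,a)$ and
$y'$ is balanced for $(H,w,a')$, then
\[
\max_u\sigma_u(y_u-y'_u)\le\max_u\sigma_u(a_u-a'_u)+N\tau .
\]
\end{lemma}

\begin{proof}
Put $h_u:=\sigma_u(y_u-y'_u)$ and $\ell:=\max_u\sigma_u(a_u-a'_u)$, and suppose
$\max_u h_u>\ell+N\tau$. Sort $\ell$ together with the values $h_u>\ell$. Two
consecutive values differ by more than $\tau$. Let $A$ be the set of nodes above
this gap. Define $d_u:=\sigma_u$ on $A$ and $d_u:=0$ elsewhere.

A part with $d(f)\ne0$ is either an edge $uu'$ with $u\in A$ and $u'\notin A$, or
a node $u\in A$. Use primes for quantities that refer to $y'$. Then
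$d(f)(s_f-s'_f)$ equals $h_u-h_{u'}$ in the first case, and is at least
$h_u-\ell$ in the second. Hence
\begin{equation}\label{eq:gap}
s_f>s'_f+\tau\ \text{ if }d(f)>0,\qquad s'_f>s_f+\tau\ \text{ if }d(f)<0 .
\end{equation}
With (B0) this gives $m^+(d)>0$ and $m'^-(d)>0$. So $d(H)>0$ would contradict
(B1) for $y$ and $-d$, while $d(H)<0$ would contradict (B1) for $y'$ and $d$.
Thus $d(H)=0$, and (B2) gives $m'^+(d)=m'^-(d)$. Now \eqref{eq:gap} yields
$m^+(d)>m^-(d)+2\tau$, which contradicts (B2) for $y$ and $-d$. \done
\end{proof}

The lemma also holds with $-\sigma$ in place of $\sigma$. So a bipartite $H$ has
exactly one balanced vector, which we denote by $Y(H,w,a)$, and every
$\tau$-balanced vector is within $N\tau$ of it in each coordinate. Write
$\partial a$ for the edge vector with entries $a_u+a_{u'}$. Comparing slacks, we
see that
\begin{equation}\label{eq:gauge}
Y(H,w,a)=Y(H,w-\partial a,0)+a .
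\end{equation}

\subsection{Payoff Functions}

We isolate the properties of $Y$ that the decay argument needs. Let $H$ be
bipartite with a root $v$, and choose the signs so that $\sigma_v=1$. Let
$\delta(u)$ be the set of edges at $u$, let $\chi^F$ be the indicator vector of
an edge set $F$, and let $w^+$ be the positive part of $w$. Call
$\varphi:\R^{E(H)}\to\R$ a \emph{payoff function} if
\begin{enumerate}[(F1)]
\item $\varphi$ is Lipschitz;
\item $\varphi(w)=\varphi(w^+)$ for all $w$;
\item for all $w$ and all nodes $u$, the map
$\theta\mapsto\sigma_u\varphi(w-\theta\chi^{\delta(u)})+\theta\,\mathbf 1[u=v]$
is non-decreasing.
\end{enumerate}
For a node set $X\not\ni v$, let $\varphi^X(w)$ be the value of $\varphi$ after
the weights of all edges meeting $X$ are set to zero. We write $\varphi^u$ for
$\varphi^{\{u\}}$. Letting $\theta\to\infty$ in (F3) gives
\begin{equation}\label{eq:delete}
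\sigma_u\bigl(\varphi^{X\cup\{u\}}-\varphi^X\bigr)\ge0\qquad(u\ne v).
\end{equation}
We need two examples. The second is the \emph{marginal value}
$U_v(H):=\nu(H)-\nu(H-v)$.

\begin{lemma}\label{lem:examples}
The maps $w\mapsto Y_v(H,w,0)$ and $w\mapsto U_v(H)$ are payoff functions. For
each of them, $\varphi^X$ is the same quantity for the graph $H-X$.
\end{lemma}

\begin{proof}
Balancedness is expressed by finitely many conjunctions and disjunctions of weak
linear inequalities in $(w,y)$. So the graph of $w\mapsto Y(H,w,0)$ is a finite
union of polyhedra. Each of them, being convex, is the graph of an affine map on
a polyhedron. This proves (F1).

Suppose $y\ge0$ and $w_e\le0$. Then the slack of $e$ is at least the slack of
each of its ends. If $d(e)\ne0$, then $d$ has the sign of $d(e)$ at one of these
ends. Thus deleting $e$ changes neither (B0) nor $m^\pm(d)$. This proves (F2). It
also proves the claim on $\varphi^X$, because a balanced vector stays balanced
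when isolated nodes are removed. Property (F3) follows from
Lemma~\ref{lem:compare} and~\eqref{eq:gauge}.

For the marginal value only (F3) needs proof; it is essentially Shapley's
theorem~\cite{Shapley}. For almost all $w$, the optimal matchings $M$ of $H$ and
$M'$ of $H-v$ are unique, and the gradient is $\chi^M-\chi^{M'}$. By uniqueness,
$M\triangle M'$ is either empty or a single path that starts at $v$ with an edge
of $M$. The derivative of the map in (F3) is $1$ if $u$ is the other end of the
path, or if $u=v$ and the path is empty. It is $0$ otherwise. By continuity,
(F3) holds for all $w$. \done
\end{proof}

\subsection{The Nucleolus Is Almost Balanced}

We return to a matching game on an arbitrary graph $G$. Fix a node $v$ and a
radius $r\ge1$. For a leastcore allocation $x$, define
\[
\tau_r(x):=\sum_{e\text{ meeting }B_{r+1}(v)}(-s_e)^+ .
\]

\begin{lemma}\label{lem:moves}
Let $x$ be in the leastcore, and let $d$ be a direction on $G$ supported in
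$B_r(v)$.
\begin{enumerate}[(i)]
\item If $d(V)<0$, then $m^-(d)\le0$.
\item If $d(V)=0$ and $x$ is the nucleolus, then $m^-(d)\le m^+(d)+\tau_r(x)$.
The same holds if $d(V)=0$, $x$ is in the kernel, and $d$ has exactly two
non-zero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\bM$ and $t$ from Lemma~\ref{lem:lottery}, and let $t_u\le t$ be the
probability that $u$ is covered. Then
\begin{equation}\label{eq:split}
t\,d(V)=\sum_e\Pr(e\in\bM)\,d(e)+\sum_u(t-t_u)\,d_u .
\end{equation}
Every part with a positive coefficient on the right has slack at most $0$. If
$d(V)<0$, one of these parts has $d(f)<0$. This proves (i).

For (ii), write $\tau=\tau_r(x)$ and suppose $m^-(d)>m^+(d)+\tau$. Since
$m^+(d)\ge-\tau$, every node with $d_u<0$ has $x_u\ge m^-(d)>0$. So a small step
along $d$ leads to another allocation.

If $d(S)<0$, then every partition of $S$ has a part $f$ with $d(f)<0$, and the
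remaining parts have total slack at least $\varepsilon_1$. Hence $S$ has excess
at least $\varepsilon_1+m^-(d)$.

Now choose a part $f$ with $d(f)>0$ and $s_f=m^+(d)$. From a tight matching,
remove all edges that meet $f\cup\supp(d)$. This raises its total slack by at
most $\tau$. Adding $f$ gives a coalition $S'$ with $d(S')=d(f)>0$ whose excess is
at most
\[
\varepsilon_1+\tau+m^+(d)<\varepsilon_1+m^-(d).
\]
Thus, among the coalitions whose excess changes along $d$, those of smallest
excess all gain, and $x$ is not the nucleolus. If $d$ has two non-zero entries,
the same comparison shows that $x$ is not in the kernel. \done
\end{proof}

On a tree, transfers between two players are enough.

\begin{lemma}\label{lem:tree}
Let $B_r(v)$ be a tree with $N$ nodes, and let $x$ be in the kernel and the
leastcore. Then $m^-(d)\le m^+(d)+N\tau_r(x)$ for every direction $d$ supported
in $B_r(v)$ with $d(V)=0$.
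\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}. \done
\end{proof}

If $B_r(v)$ is bipartite, let $I_r$ be the closed interval with endpoints
$Y_v(B_{r-1}(v),w,0)$ and $Y_v(B_r(v),w,0)$.

\begin{lemma}\label{lem:trap}
Let $B_r(v)$ be bipartite with $N$ nodes. If $x$ is the nucleolus of $G$, then
$\dist(x_v,I_r)\le N\tau_r(x)$. If $B_r(v)$ is a tree and $x$ is in the kernel
and the leastcore, then $\dist(x_v,I_r)\le N^2\tau_r(x)$.
\end{lemma}

\begin{proof}
Let $H=B_r(v)$. For $u\in V(H)$, let $a_u$ be the largest of $0$ and the numbers
$w_{ub}-x_b$, where $b$ ranges over the neighbours of $u$ outside $H$. Then
$x_u-a_u$ is the least slack in $G$ of a part that meets $H$ exactly in $u$.
Hence, for directions supported in $H$, the values $m^\pm(d)$ are the same in $G$
and in $(H,w,a)$.

By Lemmas~\ref{lem:moves} and~\ref{lem:tree}, the restriction of $x$ to $H$ is
$\tau_r(x)$-balanced in the first case and $N\tau_r(x)$-balanced in the second.
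By Lemma~\ref{lem:compare}, it remains to show $Y_v(H,w,a)\in I_r$. The vector $a$
is non-negative and supported on the nodes at distance $r$, which all have the
same sign. So \eqref{eq:gauge} and (F3) place $Y_v(H,w,a)$ between the value for
$a=0$ and the value with these nodes deleted. \done
\end{proof}

If $G$ is bipartite, then $\varepsilon_1=0$, so $\tau_r(x)=0$ and
$\eta_v(G)\in I_r$ for every $r$. For connected bipartite $G$ and large $r$, the
interval is the single point $Y_v(G,w,0)$. Applying this to balls, we find that
whenever $B_R(v)$ is bipartite and $1\le r\le R$,
\begin{equation}\label{eq:interval}
I_r\text{ has endpoints }\eta_v(B_{r-1}(v))\text{ and }\eta_v(B_r(v)),
\qquad\text{and}\qquad\eta_v(B_R(v))\in I_r .
\end{equation}

\section{Decay of Influence}\label{sec:decay}

We now show that $I_r$ is short on average. This is the only section that uses
the distribution of the weights.

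\begin{theorem}\label{th:decay}
Let $H$ be bipartite, with maximum degree at most $\Delta$ and all nodes within
distance $r\ge1$ of the root $v$. Let $D_j$ be the set of nodes at distance $j$.
For every payoff function $\varphi$ and $(K,p)$-regular weights,
\[
\E\,\bigl|\varphi(w)-\varphi^{D_r}(w)\bigr|\le\gamma(r),
\]
where one may take $\gamma(r)=Cr^{-1/\Delta}$ in all cases, and
$\gamma(r)=Ce^{-cr}$ if $p>0$. The constants $C,c>0$ depend only on $\Delta$, $K$
and $p$.
\end{theorem}

\begin{proof}
\emph{Step 1: the gradient is a unit flow.}
By (F1), $\varphi$ is differentiable almost everywhere. Where it is, put
\[
g_u:=\mathbf 1[u=v]-\sigma_u\sum_{e\in\delta(u)}\frac{\partial\varphi}{\partial w_e}.
\]
This is the derivative of the map in (F3), so $g_u\ge0$. Let $E_j$ be the set of
edges between $D_j$ and $D_{j+1}$. Since $\sigma=(-1)^j$ on $D_j$, summing gives
\begin{equation}\label{eq:flow}
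\sum_ug_u=1,\qquad
\sum_{i>j}\sum_{u\in D_i}g_u=(-1)^j\sum_{e\in E_j}\frac{\partial\varphi}{\partial w_e}.
\end{equation}
By (F2), outside a null set $g_u(w)$ depends only on $w^+$. For $u\ne v$ it
vanishes when all edges at $u$ have negative weight.

In Steps 2--4 we assume $p>0$. Obtain $\xi$ from $w$ by replacing each zero
weight by an independent uniform number from $(-1,0)$. Then $\xi^+=w$, and $\xi$
has a density. Fix $\theta\ge0$ and put
\[
\zeta:=\xi-\theta\chi^{E_{r-1}},\qquad
T_j:=\sum_{i>j}\sum_{u\in D_i}\E\,g_u(\zeta).
\]
By Fubini's theorem, almost surely $\varphi$ is differentiable at almost every
point of the line through $\zeta$ with any prescribed slope vector. So we may
integrate the gradient along such lines.

\smallskip
\emph{Step 2: the effect of deleting a node.}
Let $1\le\dist(u,v)\le r-2$, so that no edge at $u$ lies in $E_{r-1}$. Define
\[
J_u:=\E\,\bigl|\varphi^u(\zeta)-\varphi(\zeta)\bigr|
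=\int_0^\infty\E\,g_u\bigl(\zeta-\beta\chi^{\delta(u)}\bigr)\,d\beta .
\]
For $e\in\delta(u)$, compare the law of $(\zeta_e-\beta)^+$ with that of
$\zeta_e^+$. The atom at zero grows by a factor of at most $1/p$. By (R2), the
density on $(0,\infty)$ is multiplied by at most $Ke^{-\beta/K}$. The coordinates
are independent, and $g_u$ vanishes unless at least one edge at $u$ has positive
weight. Therefore
\[
\E\,g_u\bigl(\zeta-\beta\chi^{\delta(u)}\bigr)
\le Ke^{-\beta/K}\max\{K,1/p\}^{\Delta-1}\,\E\,g_u(\zeta).
\]
Integrating over $\beta$, we get
\begin{equation}\label{eq:node}
J_u\le K^2\max\{K,1/p\}^{\Delta-1}\,\E\,g_u(\zeta).
\end{equation}

\smallskip
\emph{Step 3: the flow on an edge.}
Let $e=uu'\in E_j$ with $1\le j\le r-3$, and name its ends so that $\sigma_u=1$.
By~\eqref{eq:delete}, we have $\varphi^{u'}\le\varphi\le\varphi^u$, and neither
bound depends on the weight of $e$. Condition on all other coordinates of $\zeta$,
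and let $h(q)$ be the value of $\varphi-\varphi^{u'}$ when $e$ has weight $q$.
Then $h$ is Lipschitz, constant for $q\le0$, and satisfies
$0\le h\le\varphi^u-\varphi^{u'}$. Integration by parts and (R1) give
\[
\Bigl|\int h'(q)\,\psi_e(q)\,dq\Bigr|=\Bigl|\int h\,d\psi_e\Bigr|
\le K\,(\varphi^u-\varphi^{u'}).
\]
Taking expectations,
\begin{equation}\label{eq:edge}
\Bigl|\E\,\frac{\partial\varphi}{\partial w_e}(\zeta)\Bigr|\le K\,(J_u+J_{u'}).
\end{equation}

\smallskip
\emph{Step 4: geometric decay.}
Put $L:=\Delta K^3\max\{K,1/p\}^{\Delta-1}$ and $\lambda:=L/(L+1)$. For
$1\le j\le r-3$, combining \eqref{eq:flow}, \eqref{eq:edge} and \eqref{eq:node}
gives
\[
T_{j+1}\le T_j\le L\sum_{u\in D_j\cup D_{j+1}}\E\,g_u(\zeta)=L\,(T_{j-1}-T_{j+1}).
\]
So $T_{j+1}\le\lambda T_{j-1}$. Since $T_0\le1$, we conclude that
$T_{r-1}\le\lambda^{\lfloor r/2\rfloor-1}$ for every $\theta$.

A second bound is useful for large $\theta$. The sum $\sum_{u\in D_r}g_u(\zeta)$
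is at most $1$, and it vanishes unless some $e\in E_{r-1}$ has $w_e>\theta$. There
are at most $\Delta^r$ edges in $E_{r-1}$, and (R2) gives
$\Pr(w_e>\theta)\le Ke^{-\theta/K}$. Hence $T_{r-1}\le\Delta^rKe^{-\theta/K}$.

As $\theta$ grows from $0$ to $\infty$, the value $\varphi(\zeta)$ moves from
$\varphi(w)$ to $\varphi^{D_r}(w)$ with derivative
$(-1)^r\sum_{u\in D_r}g_u(\zeta)$. Use the first bound on $T_{r-1}$ up to
$\theta=Kr(1+\ln\Delta)$, and the second bound afterwards. This gives
\begin{equation}\label{eq:explicit}
\E\,\bigl|\varphi(w)-\varphi^{D_r}(w)\bigr|=\int_0^\infty T_{r-1}\,d\theta
\le Kr(1+\ln\Delta)\,\lambda^{\lfloor r/2\rfloor-1}+K^2e^{-r},
\end{equation}
which proves the exponential bound.

\smallskip
\emph{Step 5: weights without an atom.}
By the definition of $g_u$ and \eqref{eq:flow},
\[
2\sum_e\frac{\partial\varphi}{\partial w_e}=1-\sum_u\sigma_ug_u\in[0,2].
\]
So replacing every weight $w_e$ by $(w_e-\kappa)^+$ changes each of $\varphi$ and
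$\varphi^{D_r}$ by at most $\kappa$. Let $0<\kappa\le1$. The new weights still
satisfy (R1) and (R2). Moreover, (R2) gives
\[
\int_0^\infty\psi_e\le\sum_{i\ge0}Ke^{-i\kappa/K}\int_0^\kappa\psi_e
\le\frac{2K^2}{\kappa}\int_0^\kappa\psi_e ,
\]
so $\Pr(w_e\le\kappa)\ge\kappa/(2K^2)$. The new weights are therefore
$(K,\kappa/(2K^2))$-regular.

Take $\kappa=r^{-1/\Delta}$. Then $L=O(r^{1-1/\Delta})$, and the right side
of~\eqref{eq:explicit} is at most $O(r)\exp(-\Omega(r^{1/\Delta}))$. Adding the
error $2\kappa$ proves the polynomial bound. \done
\end{proof}

By Lemma~\ref{lem:examples}, the expected length of $I_r$ is at most $\gamma(r)$.
For bipartite $G$ we saw that $\eta_v(G)\in I_R$. Together
with~\eqref{eq:interval}, this proves Theorem~\ref{th:bipartite}.

\section{Locality of the Nucleolus}\label{sec:local}

It remains to bound $\tau_r(x)$ when the core is empty. A blossom can enter a
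bipartite ball from outside, and its position depends on all the weights. We
therefore prove a deterministic bound that does not depend on where the blossoms
are.

For a graph $F$ whose ball $B^F_k(u)$ is bipartite, define
\[
\Gamma_k(F,u):=\bigl|U_u(B^F_k(u))-U_u(B^F_{k-1}(u))\bigr|.
\]
If $F$ is a fixed graph of maximum degree at most $\Delta$ with regular weights,
then Lemma~\ref{lem:examples} and Theorem~\ref{th:decay} give
$\E\,\Gamma_k(F,u)\le\gamma(k)$.

\begin{lemma}\label{lem:shallow}
Let $G$ have maximum degree at most $\Delta$, let $e=uu'$ be an edge, and let
$B_Q(u)$ be bipartite. Suppose $1\le\rho_0\le\rho$ and $\Delta^{\rho+1}\le Q$.
Then every leastcore allocation satisfies
\[
-s_e\le\Gamma_{\rho_0}(G,u)+\sum_{b\in B_{\rho_0}(u),\ b\ne u}\Gamma_\rho(G-b,u).
\]
\end{lemma}

\begin{proof}
Let $x$ be in the leastcore. We may assume $s_e<0$, so $\varepsilon_1<0$. Use the
notation of Lemmas~\ref{lem:lottery} and~\ref{lem:blossoms}. Since $z(e)>0$, some
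inclusion-wise maximal set $S\in\cL$ contains $e$.

\smallskip
\emph{Step 1: a subgraph that keeps the surroundings of $u$.}
The graph $G[S]$ is connected and not bipartite, so it leaves $B_Q(u)$. Thus
$|S|>Q$, and $1-t<1/Q$ by Lemma~\ref{lem:blossoms}(iii). Call a node
\emph{paid} if its payoff is positive. The matching $\bM$ exposes each paid node
with probability $1-t$, and $B_\rho(u)$ has at most $\Delta^{\rho+1}\le Q$ nodes.
Hence some tight matching $M_0$ covers all paid nodes of $B_\rho(u)$.

At most one edge of $M_0$ leaves $S$. If there is one, let $b$ be its end outside
$S$. Obtain $G'$ from $G$ by deleting $b$ (if it exists) and all paid nodes
outside $S$ that $M_0$ exposes. Then $G'$ contains $S$, and it contains every
node of $B_\rho(u)$ other than $b$.

\smallskip
\emph{Step 2: the ends of $e$ are substitutes in $G'$.}
Put $Z:=x(V(G'))-\varepsilon_1$. By Lemma~\ref{lem:blossoms}(i), every matching $M$
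satisfies
\[
w(M)\le x(M)+\sum_{T\in\cL}z_T\,|M\cap E(T)| .
\]
If $M$ avoids $u$ and $u'$, it has at most $(|T|-3)/2$ edges inside each $T\in\cL$
that contains $e$. Consequently
\begin{equation}\label{eq:upper}
\nu(G')\le Z,\qquad\nu(G'-u-u')\le Z-x_u-x_{u'}-z(e).
\end{equation}

Since $t<1$, some tight matching exposes $u$. Its edges inside $S$ match
$S\setminus\{u\}$ perfectly. Combine them with the edges of $M_0$ that do not meet
$S$. Every member of $\cL$ lies inside $S$ or is disjoint from $S$, so the
combined matching is tight by Lemma~\ref{lem:blossoms}(ii). It lies in $G'-u$ and
covers all paid nodes of that graph. The same construction works for $u'$. Hence
\begin{equation}\label{eq:lower}
\nu(G'-u)\ge Z-x_u,\qquad\nu(G'-u')\ge Z-x_{u'} .
\end{equation}
Together, \eqref{eq:upper} and \eqref{eq:lower} give
\begin{equation}\label{eq:subst}
-s_e\le z(e)\le U_u(G'-u')-U_u(G').
\end{equation}

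\smallskip
\emph{Step 3: passing to a ball.}
If $b$ exists and lies in $B_{\rho_0}(u)$, put $F:=G-b$ and $k:=\rho$. Otherwise
put $F:=G$ and $k:=\rho_0$. In both cases $G'$ is an induced subgraph of $F$ that
contains the bipartite ball $H:=B^F_k(u)$. Let $D_k$ be the set of nodes of $H$ at
distance $k$ from $u$.

Take a maximum weight matching of $G'-u'$, and let $X\subseteq D_k$ be the set of
nodes of $H$ that it matches to nodes outside $H$. Its edges inside $H$ form a
maximum weight matching of $H-X-u'$. Replacing them by a maximum weight matching
of $H-X-u'-u$ gives a matching of $G'-u'-u$. Thus
\[
U_u(G'-u')\le U_u(H-X-u')\le U_u(H-X),
\]
where the second inequality is~\eqref{eq:delete}, because $u'$ is adjacent to the
root $u$.

Next take a maximum weight matching of $G'-u$, and define $X'\subseteq D_k$ from
it in the same way. Replacing its edges inside $H$ by a maximum weight matching of
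$H-X'$ gives a matching of $G'$. Thus
\[
U_u(G')\ge U_u(H-X').
\]
All nodes of $D_k$ have the same sign. By~\eqref{eq:delete}, both $U_u(H-X)$ and
$U_u(H-X')$ lie between $U_u(H)$ and $U_u(H-D_k)$. So \eqref{eq:subst} gives
$-s_e\le\Gamma_k(F,u)$, which is one of the terms in the claimed bound. \done
\end{proof}

\begin{proof}[of Theorems~\ref{th:main} and~\ref{th:kernel}]
Let $r\ge1$ and $1\le\rho_0\le\rho$ be integers. Put $Q:=\Delta^{\rho+1}$, and
suppose $R\ge r+1+Q$. Let $x$ be the nucleolus of $G$ or, if $B_R(v)$ is a tree,
any allocation in the kernel and the leastcore. The ball $B_r(v)$ has at most
$\Delta^{r+1}$ nodes. By Lemma~\ref{lem:trap} and~\eqref{eq:interval},
\[
\bigl|x_v-\eta_v(B_R(v))\bigr|\le\operatorname{length}(I_r)+\Delta^{2r+2}\,\tau_r(x).
\]
At most $\Delta^{r+3}$ edges meet $B_{r+1}(v)$, and each of them has an end $u$
with $B_Q(u)\subseteq B_R(v)$. Applying Lemma~\ref{lem:shallow} to these edges
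bounds the right side by a quantity that depends only on the weights in $B_R(v)$,
and not on $x$. By Theorem~\ref{th:decay}, the expectation of this quantity is at
most
\begin{equation}\label{eq:final}
\gamma(r)+\Delta^{3r+5}\bigl(\gamma(\rho_0)+\Delta^{\rho_0+1}\gamma(\rho)\bigr).
\end{equation}
Since $\gamma$ tends to zero, we can choose first $r$, then $\rho_0$, and then
$\rho$ so that \eqref{eq:final} is at most $\alpha$. Set
$R_0:=r+1+\Delta^{\rho+1}$.

If $p>0$, then $\gamma$ decays exponentially. In that case $r$, $\rho_0$ and $\rho$
can all be taken to be $O(\log(1/\alpha))$, and so $R_0\le\alpha^{-C}$. \done
\end{proof}

Corollary~\ref{cor:limit} follows by a second moment argument, given in
Appendix~\ref{app:proofs}.

\paragraph{Open Questions}
Near short odd cycles the nucleolus need not be local. In our example, the rest
of the graph acts on a triangle through the number $t$ of
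Lemma~\ref{lem:lottery}. Is the nucleolus on every bounded-degree graph with
regular weights close to a local function of the weights and of a bounded number
of global parameters?

Our results do not cover weights bounded away from zero, or graphs of unbounded
degree such as the complete graph. The radius in Theorem~\ref{th:main} is also
very large when $p=0$. We do not know whether the exponential rate of
Theorem~\ref{th:bipartite} holds under the hypotheses of Theorem~\ref{th:main}.

\appendix
\section*{Appendix}

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[of Lemma~\ref{lem:tree}]
Write $\tau=\tau_r(x)$, and suppose $m^-(d)>m^+(d)+N\tau$. Then $m^-(d)>0$, so no
term on the right of~\eqref{eq:split} is negative. As $d(V)=0$, all terms vanish.
Call an edge \emph{used} if it lies in $\bM$ with positive probability. We have
shown that $d(e)=0$ for every used edge, and that every node of $\supp(d)$ is
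covered with probability exactly $t$.

In particular, the used edges that meet $\supp(d)$ form a forest on $\supp(d)$
without isolated nodes. The edge at a leaf of this forest has probability $t$, so
it is also the only used edge at its other end. Hence the forest is a perfect
matching of $\supp(d)$. Write $\bar u$ for the partner of $u$, so that
$d_{\bar u}=-d_u$.

Choose a part $f_0$ with $d(f_0)>0$ and slack $m^+(d)$, and a node $u_1\in f_0$
with $d_{u_1}=1$. Then $\bar u_1\notin f_0$. Now let $1\le i\le N$. Suppose that
$d_{u_i}=1$, and that some part $f_{i-1}$ contains $u_i$, avoids $\bar u_i$, and
has slack at most $m^+(d)+(i-1)\tau$.

Apply Lemma~\ref{lem:moves}(ii) to the direction that is $1$ at $u_i$ and $-1$ at
$\bar u_i$. It gives a part $f_i$ that contains $\bar u_i$, avoids $u_i$, and has
slack at most $m^+(d)+i\tau<m^-(d)$. Thus $d(f_i)\ge0$. So $f_i$ is an edge
$\bar u_iu_{i+1}$ with $d_{u_{i+1}}=1$ and $u_{i+1}\ne u_i$. In particular
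$\bar u_{i+1}\notin f_i$, and the construction continues.

We obtain a non-backtracking walk $u_1,\bar u_1,u_2,\bar u_2,\dots,u_{N+1}$ in a
tree with $N$ nodes. This is impossible. \done
\end{proof}

\begin{proof}[of Corollary~\ref{cor:limit}]
By~\eqref{eq:interval}, the intervals $I_r$ at the root of $G_\infty$ are nested.
Their expected lengths tend to zero, so $\eta_\infty$ exists almost surely.

Let $h$ be bounded and $1$-Lipschitz. Fix $\alpha$ and $R\ge R_0$, write
$V_n=V(G_n)$, and consider
\[
A_n:=\frac1{|V_n|}\sum_{v\in V_n}h(\eta_v(G_n)),\qquad
A_{n,R}:=\frac1{|V_n|}\sum_{v\in V_n}h(\eta_v(B_R(v))).
\]
All but $o(|V_n|)$ of the balls are bipartite. So Theorem~\ref{th:main} gives
$\E|A_n-A_{n,R}|\le\alpha+o(1)$. Two terms of $A_{n,R}$ are independent when their
nodes are more than $2R$ apart, so the variance of $A_{n,R}$ tends to zero. By
local convergence, $\E A_{n,R}$ tends to $\E\,h(\eta_o(B_R(o)))$. Letting
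$R\to\infty$ and then $\alpha\to0$ shows that $A_n\to\E\,h(\eta_\infty)$ in
probability. \done
\end{proof}

\section{Examples of Matching Games with a Non-Local Nucleolus}\label{app:examples}

\paragraph{Without random weights.}
Let $v$ be the middle node of a long path with unit weights. The ball $B_R(v)$ is
a path with $2R+1$ nodes, and its only core allocation is $(0,1,0,\dots,1,0)$.
Hence $\eta_v(B_R(v))$ is $1$ for odd $R$ and $0$ for even $R$, until the ball
reaches the ends of the path.

\paragraph{On a short odd cycle.}
Let $G$ be the disjoint union of a triangle $T$ and five $5$-cycles, with
independent uniform weights on $[0,1]$. With positive probability all weights lie
in $[0.9,1]$. Assume that they do, and let $x=\eta(G)$.

If all edges of the $5$-cycles had non-negative slack, then each $5$-cycle would
receive at least half of its total weight, that is, at least $9/4$. This is
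impossible, because $\nu(G)\le11<45/4$. So $\varepsilon_1<0$, and by
Lemma~\ref{lem:blossoms} one of the $5$-cycles belongs to $\cL$. Hence $t\ge4/5$. A
matching covers at most two nodes of $T$, so some node of $T$ is covered by $\bM$
with probability at most $2/3<t$. By Lemma~\ref{lem:lottery}, this node receives
nothing.

Now consider the game on $T$ alone. The equal split gives every coalition an
excess of at least $-\nu(T)/3$, and therefore so does $\eta(T)$. Adding the
excesses of the two edges at a node $u$ gives
$\nu(T)+\eta_u(T)-1.8\ge-2\nu(T)/3$. As $\nu(T)\le1$, this implies
$\eta_u(T)\ge2/15$.

For $v\in T$ and $R\ge1$ we have $B_R(v)=T$. By symmetry,
$\E|\eta_v(G)-\eta_v(B_R(v))|$ is a positive constant independent of $R$. So the
hypothesis that the ball is bipartite cannot be dropped from
Theorem~\ref{th:main}.

\end{document}
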